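# Nonparametric estimation of a bivariate extreme value distribution under size-dependent missingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random sample from a bivariate distribution with continuous marginals that is attracted to an extreme value distribution $G$. Each component is recorded, independently of the other, with an unknown positive probability that depends on its own value. One such series does not determine its extreme value index, and the usual rank-based estimator of the spectral measure can be inconsistent. We show that the two series together determine $G$ and both marginal tails, provided the exponent measure has a continuous density to which the copula density converges. This needs no further assumption on the recording probabilities.

We then construct estimators of the spectral measure and of both indices. For these we assume smoothness of the spectral density, second order conditions, and recording probabilities that are decreasing up to a bounded factor and decay at most like a power of the tail probability. The estimators converge at rate $\sqrt k$, where $k$ is the order of the number of completely recorded extreme pairs, and all their weak limit points are centred Gaussian. The recording probabilities need not be parametric or continuous. For power-law recording probabilities the spectral measure is estimated with a rate exponent arbitrarily close to the best one, even among estimators that know these probabilities.

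*AMS 2020 subject classifications.* Primary 62G32, 62D10; secondary 62G05, 62G20, 60F17.

*Key words and phrases.* Dependence structure, functional central limit theorem, identification, missing not at random, multivariate extremes, ranks.

## 1 Introduction

Inference about rare events rests on the largest observations, and these are often the ones most likely to be lost. Wave buoys break loose in storms and river gauges are destroyed by floods. If the chance of a loss depends in an unknown way on the lost value, a single series cannot reveal its own tail, because a light tail and an unreliable instrument produce the same data. We show that two series which are extreme together can do so, although both suffer such losses. We first describe the model.

Let $(\mathcal X,\mathcal Y)$ have distribution function $F$ with continuous marginals $F_1,F_2$, and put $(U,V)=(1-F_1(\mathcal X),1-F_2(\mathcal Y))$. We assume that $F$ is attracted to an extreme value distribution $G$. This means that the marginals have extreme value indices $\gamma_1,\gamma_2\in\mathbb R$ and that
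$$t^{-1}\,\mathbb P\{(U,V)\in t\,\cdot\,\}\to\Lambda,\qquad t\downarrow0,\tag{1}$$
vaguely on $[0,\infty]^2\setminus\{(\infty,\infty)\}$. The exponent measure $\Lambda$ is homogeneous and has Lebesgue marginals. Up to location and scale, $G$ is given by $\gamma_1$, $\gamma_2$ and the spectral measure
$$\Phi(\theta)=\Lambda\{(u,v):u\wedge v\le1,\ v\le u\tan\theta\},\qquad 0\le\theta\le\pi/2 .$$

Einmahl, de Haan and Piterbarg (2001) estimated $\Phi$ by substituting ranks for $U$ and $V$ in (1), with $t=k/n$. They proved consistency, and asymptotic normality at rate $\sqrt k$ when $\Lambda$ has a continuous density $\lambda$ and the bias is negligible. Ranks remove any monotone distortion of the measurement scales. They do not remove a distortion of the frequencies.

We call $s(x)=-\log(1-F_1(x))$ and $t(y)=-\log(1-F_2(y))$ the *levels* of $x$ and $y$. The data are independent copies of $(\delta_1,\delta_1\mathcal X,\delta_2,\delta_2\mathcal Y)$. The indicators $\delta_1,\delta_2$ are independent given $(\mathcal X,\mathcal Y)$, and
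$$\mathbb P\{\delta_1=1\mid\mathcal X,\mathcal Y\}=w_1(s(\mathcal X)),\qquad \mathbb P\{\delta_2=1\mid\mathcal X,\mathcal Y\}=w_2(t(\mathcal Y)).\tag{2}$$
The recording probabilities $w_1,w_2$ are unknown measurable functions with values in $(0,1]$.

The law of the data determines the measures
$$\mu_1=\mathbb P\{\mathcal X\in\cdot\,,\delta_1=1\},\quad \mu_2=\mathbb P\{\mathcal Y\in\cdot\,,\delta_2=1\},\quad \mu=\mathbb P\{(\mathcal X,\mathcal Y)\in\cdot\,,\delta_1=\delta_2=1\}.$$
Where $(U,V)$ has a density $c$, the recording probabilities cancel from
$$\kappa(x,y):=\frac{d\mu}{d(\mu_1\otimes\mu_2)}(x,y)=c\big(1-F_1(x),1-F_2(y)\big).\tag{3}$$
So we see the copula density, but in unknown coordinates. Near the origin $c$ behaves like $\lambda$, and $\lambda(u,v)=u^{-1}\lambda(1,v/u)$. This suggests that
$$\big(1-F_1(x)\big)\operatorname*{ess\,sup}_{y>y_0}\kappa(x,y)\to\lambda_1:=\max_{v>0}\lambda(1,v)\tag{4}$$
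as $x$ increases to the right endpoint of $F_1$. In other words, the true marginal tail is proportional to the reciprocal height of the ridge of $\kappa$.

Theorem 1 turns (4) into an identification result for $G$. Estimating the height of a ridge is a smoothing problem, so (4) by itself gives a slow rate. Theorem 2 shows, under further regularity conditions, that the resulting error can be removed and that $(\gamma_1,\gamma_2,\Phi)$ can be estimated at rate $\sqrt k$. Theorem 3 is a corresponding lower bound for $\Phi$.

For complete data the theory of the rank-based estimator was developed further by Einmahl and Segers (2009), Clémençon et al. (2023) and Lhaut and Segers (2023). Extremes under random censoring are treated by Einmahl, Fils-Villetard and Guillou (2008) and Bladt (2026). There a lost value leaves a bound behind, which it does not do in (2). Zou, Davis and Samorodnitsky (2020) and Xu, Davis and Samorodnitsky (2022) study a single heavy-tailed sample from which an unknown number of top values has been removed. We know of no earlier result on the spectral measure under (2).

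In the literature on missing data, (2) is a self-censoring model. Such models have been identified by solving an integral equation of the first kind under a completeness assumption; see d'Haultfœuille (2010) and Li et al. (2023). That inverse problem is in general ill-posed. We use no completeness assumption and solve no such equation.

Some of our ingredients are familiar. The cancellation in (3) is the one that makes the pair correlation function of a point process invariant under independent thinning (Baddeley, Møller and Waagepetersen (2000)). The recovery of an unknown scale from a shift structure resembles Horowitz (1996). Sample splitting with a first order correction is standard in semiparametric theory (Schick (1986), Chernozhukov et al. (2018)). The finiteness of $\lambda_1$ is a technical step in Einmahl, de Haan and Piterbarg (2001); here it is the source of identification.

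Section 2 contains the estimators and the results. Theorem 2 is proved in Section 3. In Section 4 the results are applied to max-stable models.

## 2 Main Results

For identification we need a density version of (1), of the type studied by de Haan and Resnick (1987).

**Condition 1** *The measure $\Lambda$ is concentrated on $(0,\infty)^2$ and has a density $\lambda$ that is continuous on $[0,\infty)^2\setminus\{(0,0)\}$. Near the origin $(U,V)$ has a density $c$, and $(u\vee v)\,|c(u,v)-\lambda(u,v)|\to0$ as $(u,v)\to(0,0)$.*

**Theorem 1** *Suppose Condition 1 holds, and let $w_1,w_2$ be arbitrary measurable functions with values in $(0,1]$.*

1. *If $y_0$ is close enough to the right endpoint of $F_2$, then (4) holds outside a $\mu_1$-null set, the essential supremum being taken with respect to $\mu_2$. The same is true for the second marginal, with $\lambda_2=\max_u\lambda(u,1)$.*
2. *Let $(\tilde F,\tilde w_1,\tilde w_2)$ be another model of this kind that gives the data the same law. Then $\tilde\Phi=\Phi$. Moreover $(1-\tilde F_j)/(1-F_j)\to1$ at the common right endpoint, and $\tilde\gamma_j=\gamma_j$, $j=1,2$.*

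**Proof.** 1. Since $\lambda(1,v)=v^{-1}\lambda(1/v,1)\to0$ as $v\to\infty$, the maximum $\lambda_1$ exists, and it is positive. Take $v_0=1-F_2(y_0)$ so small that $(u\vee v)|c-\lambda|\le1$ on $(0,v_0)^2$. Treating $v\le\sqrt u$ and $v>\sqrt u$ separately, we find that $\sup_{v<v_0}u|c-\lambda|\to0$ as $u\downarrow0$. Also $\sup_{v<v_0}u\lambda(u,v)\to\lambda_1$. As $\mu_j$ and $F_j$ have the same null sets, (4) follows from (3).

2. The marginals $F_j$ and $\tilde F_j$ have the same null sets, and hence the same endpoint. The function $\kappa$ is common to both models. By part 1,
$$\frac{1-\tilde F_j}{1-F_j}\to a_j:=\frac{\tilde\lambda_j}{\lambda_j},\qquad j=1,2,$$
where continuity of the marginals removes the exceptional sets. Fix $u,v>0$. Choose points $(x,y)$ at which (3) holds for both models and $(1-F_1(x),1-F_2(y))=(tu,tv)+o(t)$, $t\downarrow0$. Then $t\kappa(x,y)$ tends both to $\lambda(u,v)$ and to $\tilde\lambda(a_1u,a_2v)$, so these are equal. Both densities integrate to one in each variable. Integration over $v$ therefore gives $a_2=1$, and integration over $u$ gives $a_1=1$. Finally, equivalent tails have the same index. □

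We now turn to estimation. Put $m(z)=\lambda(e^{-z/2},e^{z/2})$. Then
$$\lambda(e^{-s},e^{-t})=e^{(s+t)/2}m(s-t),\quad \int e^{\pm z/2}m(z)\,dz=1,\quad \Phi(\theta)=\int_{-\infty}^{\log\tan\theta}e^{|z|/2}m(z)\,dz.\tag{5}$$

**Condition 2** *Condition 1 holds, $m$ is three times continuously differentiable, and for some $\rho\in(0,1]$ and $K<\infty$,*
$$|m^{(i)}(z)|\le Ke^{-(1/2+\rho)|z|},\quad i=0,\dots,3,\qquad |c(u,v)-\lambda(u,v)|\le K\frac{(u\wedge v)^\rho}{u\vee v}\ \text{ near the origin}.$$

**Condition 3** *For $j=1,2$ and all $0<s\le s'$,*
$$K^{-1}e^{-K(s'-s)}\le w_j(s')/w_j(s)\le K .$$
*The functions $w_j$ may depend on $n$, as long as $K$ does not.*

Condition 3 holds for every $w_j$ that is bounded away from zero, and for every such function multiplied by $e^{-as}$, $a>0$.

The construction has three steps. First (4) is used to estimate the levels up to additive constants. If the level estimates have small errors $A(\sigma)$ and $B(\tau)$, then to first order the profile $m$ in (5) is replaced by
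$$m+A(\sigma)\,(m/2+m')+B(\tau)\,(m/2-m'),$$
evaluated at $\sigma-\tau$. The second step builds test functions that respond to one of the two errors and not to the other. The third step measures the errors and subtracts them.

Take a sample of size $3n$ and split it into three equal parts. In any one part, let $N_1$, $N_2$ and $N$ count the recorded $\mathcal X$'s, the recorded $\mathcal Y$'s and the complete pairs. For intervals $I,J$ put
$$\hat\kappa(I,J)=\frac{nN(I\times J)}{N_1(I)N_2(J)},\qquad \kappa(I,J)=\frac{\mu(I\times J)}{\mu_1(I)\mu_2(J)},$$
with $0/0=0$. We use a threshold level $L=L(n)$, a number $k=k(n)$ and a fixed even $C^\infty$ probability density $\chi$ supported in $[-1,1]$. Write $z_\pm=(\pm z)\vee0$. If a step is undefined, the estimators take arbitrary fixed values. The proof shows that this has vanishing probability.

*Step 1 (first part of the sample).* Let $R(x)=\log\{N_1(\mathbb R)/N_1((x,\infty))\}$. An $\eta$-cell for $\mathcal X$ is a set $\{i\eta\le R<(i+1)\eta\}$ with $i$ an integer and $i\eta\ge L^{1/3}$. Cells for $\mathcal Y$ are defined likewise. Take $\eta=k^{-2/7}$. For $x$ in an $\eta$-cell $I$ put
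$$\hat\sigma(x)=\max\{\log\hat\kappa(I,J):\ J\text{ is a }\sqrt\eta\text{-cell for }\mathcal Y,\ N(I\times J)\ge k^{5/9}\},$$
and put $\hat\sigma(x)=-\infty$ if there is no such $I$ or $J$. Let $x(\sigma)=\inf\{x:\hat\sigma(x)\ge\sigma\}$, and define $y(\sigma)$ by exchanging the two variables.

Consider the grid
$$\sigma_0=\sqrt L,\qquad \sigma_{i+1}=\sigma_i+h(\sigma_i),\qquad h(\sigma)=k^{-4/15}\vee k^{-\sigma/(2L)},$$
continued until it passes $L+\sqrt L$. Put $I_i=(x(\sigma_i),x(\sigma_{i+1})]$ and $J_j=(y(\sigma_j),y(\sigma_{j+1})]$. Each of the other two parts of the sample now gives a histogram
$$D(\sigma,\tau)=e^{-(\sigma+\tau)/2}\,\hat\kappa(I_i,J_j),\qquad \sigma\in[\sigma_i,\sigma_{i+1}),\ \tau\in[\sigma_j,\sigma_{j+1}).$$
We average it along diagonals:
$$\mathcal MD(z)=1_{\{|z|\le L-2\sqrt L\}}\int\chi(r-L)\,D(r-z_-,r-z_+)\,dr .$$

*Step 2 (second part).* Let $\hat m$ be the convolution of $\mathcal MD$ with $b^{-1}\chi(\cdot/b)$, where $b=k^{-1/8}$. On $[-L/2,L/2]$ put
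$$\hat P=\tfrac12\hat m+\hat m',\quad \hat Q=\tfrac12\hat m-\hat m',\quad \hat W=\hat P\hat Q'-\hat P'\hat Q,\quad \hat\omega(z)=\big(e^{-z/2}\hat m(z)-\tfrac12\big)_+^2,$$
and let these functions vanish elsewhere. Let $\hat g=\hat\omega\,(c_1\hat W+c_2\hat P\hat Q)$, with the two constants determined by
$$\int\hat g\hat W=1,\qquad \int\hat g\hat P\hat Q=0.\tag{6}$$
For a smooth function $f$ with compact support define
$$\hat H_1[f](\sigma,\tau)=f'(\sigma)\,\hat Q\hat g+f(\sigma)\,(2\hat Q'\hat g+\hat Q\hat g'),$$
$$\hat H_2[f](\sigma,\tau)=f'(\tau)\,\hat P\hat g-f(\tau)\,(2\hat P'\hat g+\hat P\hat g').$$
All functions with a hat on the right are evaluated at $\sigma-\tau$.

*Step 3 (third part).* Put $S_j(f)=\iint\hat H_j[f]\,D$ and $f_x=\chi(\cdot-L+x)$, and let
$$\tilde m(z)=\mathcal MD(z)-\hat P(z)\,S_1(f_{z_-}-f_0)-\hat Q(z)\,S_2(f_{z_+}-f_0).\tag{7}$$
With $\hat\alpha=\log\int e^{-z/2}\tilde m(z)\,dz$ and $\hat\beta=\log\int e^{z/2}\tilde m(z)\,dz$, the estimator of the spectral measure is
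$$\hat\Phi(\theta)=e^{-(\hat\alpha+\hat\beta)/2}\int_{-\infty}^{\log\tan\theta}e^{|z|/2}\,\tilde m(z-\hat\alpha+\hat\beta)\,dz.\tag{8}$$
It depends only on the pattern of missing values and on the ranks of the recorded ones.

For the indices we correct the estimator of Pickands (1975) in the same way. Put
$$\gamma^\circ=\log\frac{x(L)-x(L-1)}{x(L-1)-x(L-2)},$$
and let $\chi_\gamma(y)$ be the probability density proportional to $\chi(y)e^{\gamma y}$. For $\sigma\in[\sigma_i,\sigma_{i+1})$ let $\bar X(\sigma)$ be the mean of the recorded $\mathcal X$'s of the third part that lie in $I_i$. For $l=0,1,2$ put
$$\bar x_l=\int f_l\,\bar X,\qquad d_l=-l+S_1\big(\chi_{\gamma^\circ}(\cdot-L+l)\big).$$
Then $\hat\gamma_1$ is the solution $\gamma$ of
$$\int_{d_1}^{d_0}e^{\gamma y}dy\Big/\int_{d_2}^{d_1}e^{\gamma y}dy=\frac{\bar x_0-\bar x_1}{\bar x_1-\bar x_2},\tag{9}$$
and $\hat\gamma_2$ is defined symmetrically. These two estimators need the usual bias condition on the marginals. Write $e_\gamma(y)=\int_0^ye^{\gamma x}dx$ and $\mathcal U_j(s)=F_j^{\leftarrow}(1-e^{-s})$.

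**Condition 4** *For $j=1,2$ there are $a_{jn}>0$ such that, locally uniformly in $y$,*
$$\{\mathcal U_j(L+y)-\mathcal U_j(L)\}/a_{jn}=e_{\gamma_j}(y)+o(k^{-1/2}).$$

**Theorem 2** *Suppose Conditions 2 and 3 hold and that, for some $\varepsilon>0$,*
$$k\asymp ne^{-L}w_1(L)w_2(L),\qquad n^\varepsilon\le k\le e^{(2\rho-\varepsilon)L}.\tag{10}$$

1. *The sequence $\sqrt k(\hat\Phi-\Phi)$ is tight in $C[0,\pi/2]$, and each of its weak limit points is a centred Gaussian process.*
2. *If Condition 4 also holds, the same is true of $\sqrt k(\hat\gamma_1-\gamma_1,\hat\gamma_2-\gamma_2,\hat\Phi-\Phi)$ in $\mathbb R^2\times C[0,\pi/2]$, for all $\gamma_1,\gamma_2\in\mathbb R$.*
3. *In both cases the whole sequence converges weakly if the following converge for $j=1,2$: the ratio $k/\{ne^{-L}w_1(L)w_2(L)\}$, the numbers $w_j(L)$, and the ratios $w_j(L+y)/w_j(L)$ for each $y$.*

The first relation in (10) says that $k$ is the order of the number of complete pairs with both levels above $L$. If the $w_j$ are bounded away from zero, we can take $L=\log(n/k)$ and $k=n^a$ with any $0<a<2\rho/(1+2\rho)$. This range is familiar from complete data, cf. Drees and Huang (1998). If the $w_j$ tend to zero, the admissible pairs $(L,k)$ depend on their order of magnitude. For $w_j(s)\asymp e^{-a_js}$, Theorem 2 gives the rate $n^{-r}$ for every
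$$0<r<\frac{\rho}{1+2\rho+a_1+a_2}.$$
The next result shows that this exponent cannot be exceeded.

**Theorem 3** *Suppose Conditions 2 and 3 hold, and let $L_*\to\infty$ satisfy $ne^{-(1+2\rho)L_*}w_1(L_*)w_2(L_*)=O(1)$. For large $n$ there are distributions $F^{(n)}$ with the marginals of $F$, satisfying Condition 2 uniformly in $n$, such that no estimator of the spectral measure has uniform error $o_{\mathbb P}(e^{-\rho L_*})$ under both $F$ and $F^{(n)}$. This remains true if the estimator may use $F_1,F_2,w_1,w_2$.*

**Proof.** Let $\psi\not\equiv0$ be smooth and supported in a compact interval on which $m>0$. Let $\phi$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Add to $c$ the function
$$\Delta(u,v)=e^{-\rho L_*}\,\partial_u\partial_v\big\{\sqrt{uv}\,\psi(\log(v/u))\,\phi(ue^{L_*})\big\}.$$
It integrates to zero in each variable, and $|\Delta|\le\epsilon_nc$ with $\epsilon_n=O(e^{-\rho L_*})$. So we obtain a distribution $F^{(n)}$ with the same marginals.

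The profile of $F^{(n)}$ is $m+e^{-\rho L_*}(\psi/4-\psi'')$, so its spectral measure is at uniform distance $\asymp e^{-\rho L_*}$ from $\Phi$. The difference $c-\lambda$ changes only where $u\asymp v$ and $u\ge e^{-L_*}/2$, and there by $O(e^{-\rho L_*}/u)$. Hence Condition 2 persists.

Let $B$ be the support of $\Delta$. Each of the four patterns $(\delta_1,\delta_2)$ contributes at most $\epsilon_n^2\iint_Bw_1w_2c$ to the chi-square divergence between the laws of one observation. For $(1,1)$ this is immediate. For $(1,0)$ note that $\int(1-w_2)\Delta\,dv=-\int w_2\Delta\,dv$. The square of this quantity is therefore at most
$$\epsilon_n^2\,\mathbb E(1-w_2\mid U=u)\int1_Bw_2c\,dv,$$
which gives the claim. The pattern $(0,1)$ is symmetric. For $(0,0)$ use $\iint(1-w_1)(1-w_2)\Delta=\iint w_1w_2\Delta$ in the same way.

By Condition 3, $\iint_Bw_1w_2c=O(e^{-L_*}w_1(L_*)w_2(L_*))$, so the divergence is $O(1/n)$. The laws of the sample under $F^{(n)}$ are thus contiguous to those under $F$. An estimator within $o_{\mathbb P}(e^{-\rho L_*})$ of $\Phi$ under $F$ remains so under $F^{(n)}$, and then misses the spectral measure of $F^{(n)}$. □

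The estimator $\hat\Phi$ satisfies the two moment constraints in (5), but it may be a signed measure. Replacing it by a nearest spectral measure at most doubles its uniform error. We do not claim that its asymptotic variance is minimal.

## 3 Proof of Theorem 2

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or on the variables involved. In double integrals $z=\sigma-\tau$.

Put $h_0=k^{-4/15}$ and $\rho_n=(\log k)/(2L)$, so that $h(\sigma)=h_0\vee e^{-\rho_n\sigma}$. By (10), $L\asymp\log k\asymp\log n$ and $\rho_n\le\rho-\varepsilon/2$. In particular $e^{-\rho L}\le k^{-1/2}e^{-\varepsilon L/2}$. Let
$$q(z)=e^{-(1/2+\rho)|z|},\qquad p(z)=e^{-(1+\rho)|z|/2},\qquad r(\sigma)=h(\sigma)^2+e^{-\rho\sigma}.$$
Note that $r\lesssim h$. For large $s$ and $t$, Condition 2 reads
$$\big|e^{-(s+t)/2}c(e^{-s},e^{-t})-m(s-t)\big|\lesssim e^{-\rho(s\wedge t)}q(s-t).\tag{11}$$

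Put $\alpha=-\log\lambda_1$, $\beta=-\log\lambda_2$ and
$$m_*(z)=e^{(\alpha+\beta)/2}\,m(z+\alpha-\beta).$$
Then $\max_ze^{-z/2}m_*(z)=1$. Let $P,Q,W,\omega,g,H_1,H_2$ be formed from $m_*$, on the whole line, as their versions with a hat are formed from $\hat m$. That $g$ is well defined is shown in A.3.

### A.

We first treat the spectral measure.

### A.1.

We begin with the cut points. Put $\eta'=k^{-5/18}\sqrt{\log n}$. We show that, with probability tending to one,
$$|s(x(\sigma))-\sigma-\alpha|+|t(y(\sigma))-\sigma-\beta|\lesssim\eta'+e^{-\rho\sigma},\qquad \sqrt L\le\sigma\le L+\sqrt L+1.\tag{12}$$
The right-hand side is $o(h(\sigma))$, uniformly in this range.

Apply Bernstein's inequality to the $O(n^4)$ rectangles whose corners are $i/n$-quantiles of $F_1$ and $F_2$, and enclose any other rectangle between two of these. With probability tending to one,
$$|N(B)-n\mu(B)|\lesssim\sqrt{n\mu(B)\log n}+\log n$$
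for all rectangles $B$, and likewise for $N_1$ and $N_2$. We work on this event. Every count of size at least $k^{5/9}$ then has relative error $O(\eta')$.

Let $\bar\mu_1(s)=\int_s^\infty w_1(y)e^{-y}dy$ be the $\mu_1$-mass above level $s$. By Condition 3, $\bar\mu_1(s)\asymp w_1(s)e^{-s}$. Hence the derivative of $-\log\bar\mu_1$ is bounded away from zero and infinity. It follows that an $\eta$-cell with at least $k^{5/9}$ recorded values covers an interval of levels of length $\asymp\eta$, and that $s(x)\asymp R(x)\ge L^{1/3}$ on it. The same holds for the $\sqrt\eta$-cells for $\mathcal Y$, with length $\asymp\sqrt\eta$.

By (3), $\kappa(I,J)$ is an average of $c$ over $I\times J$. By (11),
$$c(e^{-s},e^{-t})=e^s\{\lambda(1,e^{s-t})+O(e^{-\rho s})\}.$$
Since $\eta\le\eta'$, we obtain, whenever $\hat\sigma(x)>-\infty$,
$$\hat\sigma(x)\le s(x)-\alpha+O(\eta'+e^{-\rho s(x)}).$$

For the reverse inequality let $s=s(x)\in[\sqrt L/2,L+2\sqrt L]$. Let $z_1$ maximise $\lambda(1,e^z)$. Let $I$ be the cell of $x$, and let $J$ be a cell containing a point of level $s-z_1$. These cells exist and contain more than $k^{5/9}$ values, because $s/L^{1/3}\to\infty$ and $n\bar\mu_j(s)\ge k^{1-o(1)}$. On $I\times J$ the difference of the levels is within $O(\sqrt\eta)$ of the stationary point $z_1$. Therefore
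$$\kappa(I,J)\ge e^s\{\lambda_1-O(\eta+e^{-\rho s})\}.$$
Moreover
$$n\mu(I\times J)\gtrsim\eta^{3/2}ne^{-s}w_1(s)w_2(s)\ge k^{4/7-o(1)},$$
and $4/7>5/9$, so $J$ takes part in the maximum defining $\hat\sigma(x)$. Thus $\hat\sigma(x)\ge s-\alpha-O(\eta'+e^{-\rho s})$. The two inequalities give (12) for $x(\sigma)$, and the argument for $y(\sigma)$ is symmetric.

From now on we condition on the first part of the sample. The cut points are then an arbitrary nonrandom sequence of systems satisfying (12). We shall find that the limits do not depend on this sequence, so that they also hold unconditionally.

### A.2.

Next we expand the histogram. Only cells with $\sigma,\tau\le L+C$ will be needed, for a fixed constant $C$. Put $\pi_i=\mu_1(I_i)$, $\pi_j'=\mu_2(J_j)$ and $\kappa_{ij}=\kappa(I_i,J_j)$. By (12) and Condition 3, $\pi_i\asymp w_1(\sigma_i)e^{-\sigma_i}h(\sigma_i)$. So, for $(\sigma,\tau)$ in cell $(i,j)$,
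$$n\pi_i\gtrsim kh(\sigma),\qquad n\pi_j'\gtrsim kh(\tau),\qquad n\pi_i\pi_j'\gtrsim ke^{L-\sigma-\tau}h(\sigma)h(\tau).\tag{13}$$

Let $\bar D$ be $D$ with $\kappa_{ij}$ in place of $\hat\kappa(I_i,J_j)$. For $\sigma\in[\sigma_i,\sigma_{i+1})$ put
$$A(\sigma)=\pi_i^{-1}\int_{I_i}s\,d\mu_1-\sigma-\alpha,$$
and define $B(\tau)$ symmetrically. Then $|A|,|B|\lesssim h$. At the levels $(\sigma+\alpha+a,\tau+\beta+a')$ the density $\lambda$ equals
$$e^{(\sigma+\tau)/2}\,e^{(a+a')/2}\,m_*(z+a-a').$$
Expand this to first order in $(a,a')$, average over the cell with respect to $\mu_1\otimes\mu_2$, and use (11). The result is
$$\bar D(\sigma,\tau)=m_*(z)+A(\sigma)P(z)+B(\tau)Q(z)+O\big(r(\sigma\wedge\tau)q(z)\big).\tag{14}$$
To first order the recording probabilities enter only through $A$ and $B$. This is why they need not be smooth.

Write $h_z=h(L-|z|)=h_0\vee k^{-1/2}e^{\rho_n|z|}$ and $r_z=r(L-|z|)$. We shall use
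$$\int_{|z|\le L}r_ze^{-\rho|z|}dz+\int_{L/2<|z|\le L}h_ze^{-\rho|z|}dz+k^{-1/4}\int_{|z|\le L/2}h_ze^{-\rho|z|/2}dz=o(k^{-1/2}).\tag{15}$$
Indeed, the first integral is $O(h_0^2+L/k+Le^{-\rho L})$. In the second, the integrand is at most $k^{-1/2}e^{-\varepsilon|z|/2}$. In the third, $k^{1/4}h_z$ is at most one and tends to zero for each $z$, so dominated convergence applies.

We turn to the fluctuations. On cell $(i,j)$ put
$$D_0=e^{-(\sigma+\tau)/2}\frac{N(I_i\times J_j)}{n\pi_i\pi_j'},\qquad \epsilon_i=\frac{N_1(I_i)}{n\pi_i}-1,\qquad \epsilon_j'=\frac{N_2(J_j)}{n\pi_j'}-1 .$$
Then $D=D_0/\{(1+\epsilon_i)(1+\epsilon_j')\}$. Write $D=\bar D+D_1+D_2$, where the linear term is
$$D_1=D_0-\bar D-\bar D\,(\epsilon_i+\epsilon_j').$$

For a test function $H$ let $\Gamma_{ij}$ be the integral of $He^{-(\sigma+\tau)/2}$ over cell $(i,j)$. Put $\Gamma_i=\sum_j\Gamma_{ij}\kappa_{ij}$ and $\Gamma_j'=\sum_i\Gamma_{ij}\kappa_{ij}$. Then $\iint HD_1$ is the centred mean of $n$ copies of
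$$\xi_H=\delta_1\delta_2\sum_{i,j}\frac{\Gamma_{ij}}{\pi_i\pi_j'}1_{I_i\times J_j}(\mathcal X,\mathcal Y)-\delta_1\sum_i\frac{\Gamma_i}{\pi_i}1_{I_i}(\mathcal X)-\delta_2\sum_j\frac{\Gamma_j'}{\pi_j'}1_{J_j}(\mathcal Y).$$
A direct calculation gives
$$\mathbb E\xi_H^2=\sum_{i,j}\frac{\Gamma_{ij}^2\kappa_{ij}}{\pi_i\pi_j'}-\sum_i\frac{\Gamma_i^2}{\pi_i}-\sum_j\frac{\Gamma_j'^2}{\pi_j'}+2\sum_{i,j}\kappa_{ij}\Gamma_i\Gamma_j'.\tag{16}$$
With $\|H\|^2=\iint H^2p(z)^2$, we claim that
$$\mathbb E\xi_H^2\lesssim\frac nk\,\|H\|^2,\qquad |\xi_H|\lesssim\frac nk\,\sup|H|e^{-|z|/2}.\tag{17}$$

In fact each of the four sums in (16) obeys the first bound, even when $H$ is replaced by $|H|$ and $\kappa_{ij}$ by its envelope $e^{(\sigma+\tau)/2}q(z)$. For the first sum use the Cauchy–Schwarz inequality on each cell, (13), and $e^{(\sigma+\tau)/2-L}\lesssim e^{-|z|/2}$. For the others put $u_1(\sigma)=\int|H|q\,d\tau$ and $u_2(\tau)=\int|H|q\,d\sigma$. Since $q^2/p^2$ is integrable, $\int u_j^2\lesssim\|H\|^2$. The second and third sums are $\lesssim(n/k)\int u_j^2$ by (13). The fourth is $\lesssim e^L\iint q\,u_1u_2\lesssim e^L\|H\|^2$, and $e^L\lesssim n/k$. The second bound in (17) follows from (13), separately for each of the three terms of $\xi_H$.

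By (13) and Bernstein's inequality, all $|\epsilon_i|$ and $|\epsilon_j'|$ are at most $\bar\epsilon=(kh_0)^{-1/2}\log n$ with probability tending to one. We set $D_2=0$ off this event. On it, $|D_2|\lesssim\bar\epsilon\,|D_0-\bar D|+\bar\epsilon^2\bar D$. Also $\operatorname{Var}D_0\lesssim p(z)^2/(kh_0^2)$ by (13). As $k^{-1}h_0^{-3/2}=k^{-3/5}$, it follows that
$$\{\mathbb ED_2(\sigma,\tau)^2\}^{1/2}\lesssim k^{-7/12}p(z).\tag{18}$$

### A.3.

Now consider the second part of the sample. Put $\bar A(x)=\int f_xA$ and $\bar B(x)=\int f_xB$. These functions and their derivatives are $O(h_x)$. By (14), for $|z|\le L-2\sqrt L$,
$$\mathcal M\bar D(z)=m_*(z)+\{\bar A(z_-)P(z)+\bar B(z_+)Q(z)\}+O(r_zq(z)).\tag{19}$$

Let $|z|\le L/2$. Then $h_z\le k^{-1/4}$ and $r_zq(z)\lesssim k^{-3/8}p(z)$. The error $\hat m^{(i)}(z)-m_*^{(i)}(z)$ has five parts.

- The smoothing bias is $O(b^2q(z))$ for $i\le1$. For $i\le3$ it tends to zero locally uniformly.
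- The term in braces in (19) is Lipschitz, and both it and its derivative are $O(h_zq(z))$. It contributes $O(h_zq(z)b^{-(i-1)_+})$.
- The remainder in (19) contributes $O(r_zq(z)b^{-i})$.
- By (17), $D_1$ contributes $O((kb^{2i+1})^{-1/2}p(z))$ in root mean square.
- By (18), $D_2$ contributes $O(k^{-7/12}b^{-i}p(z))$ in root mean square.

With $b=k^{-1/8}$ we obtain
$$\big\{\mathbb E\big(|\hat P-P|+|\hat Q-Q|\big)^2(z)\big\}^{1/2}\lesssim k^{-1/4}p(z),\qquad |z|\le L/2.\tag{20}$$
On compact sets $h_z=h_0=o(b^2)$ and $r_z=O(k^{-1/2})$, so all five parts vanish there for $i\le3$. Hence $\hat m$ and its first three derivatives converge in probability in $L^2$ on compact sets. Consequently $\hat m,\hat m',\hat m''$ converge locally uniformly.

Note that $(e^{-z/2}\hat m)'=-e^{-z/2}\hat Q$. Integrating (20) shows that $e^{-z/2}(\hat m-m_*)\to0$ in probability, uniformly on $[-L/2,L/2]$. So $\hat\omega$ is supported in a fixed compact set with probability tending to one.

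We check that $W$ and $PQ$ are linearly independent on $\{\omega>0\}$. Let $z_*$ be the largest maximiser of $e^{-z/2}m_*(z)$. Then $Q(z_*)=0$, $P(z_*)=m_*(z_*)>0$ and $\omega(z_*)>0$. The function $y=Q/P$ vanishes at $z_*$, but not identically on any neighbourhood of $z_*$. A relation $c_1W+c_2PQ=0$ would give $c_1y'+c_2y=0$ near $z_*$, which forces $c_1=c_2=0$.

Thus the limit of the linear system (6) is nonsingular, and $g$ is well defined and continuously differentiable. It follows that $\hat g\to g$ uniformly and $\hat g'\to g'$ in $L^2$, in probability. So the functions of $z$ that multiply $f$ and $f'$ in $\hat H_j[f]$ converge in $L^2$ to those in $H_j[f]$, and their supports stay in a fixed compact set.

### A.4.

We come to the removal of the first order error. By construction,
$$\hat H_1[f]\,\hat Q=\partial_\sigma\{f(\sigma)\,\hat Q^2\hat g\},\qquad \hat H_2[f]\,\hat P=\partial_\tau\{f(\tau)\,\hat P^2\hat g\}.$$
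Therefore $\int\hat H_1[f]\hat Q\,d\sigma=0$ for every $\tau$, and $\int\hat H_2[f]\hat P\,d\tau=0$ for every $\sigma$. Integration by parts and (6) give
$$\int\hat H_1[f]\,\hat P\,d\tau=f'(\sigma)\int\hat g\hat P\hat Q+f(\sigma)\int\hat g\hat W=f(\sigma),$$
and in the same way $\int\hat H_2[f]\hat Q\,d\sigma=f(\tau)$. Finally, $C_{jn}=\iint\hat H_j[f]\,m_*(z)$ has the same value for all $f$ with $\int f=1$.

Insert (14), and replace $P,Q$ by $\hat P,\hat Q$ at the cost given by (20). We obtain
$$\iint\hat H_1[f]\,\bar D=C_{1n}+\int fA+O_{\mathbb P}(k^{-1/4}h_x+r_x).\tag{21}$$
This holds uniformly in $0\le x\le L/2$ and in probability densities $f$ on $[L-x-1,L-x+1]$ with $|f|+|f'|\lesssim1$. The same is true of $\hat H_2$ and $B$.

Write (7) as $\tilde m=\hat{\mathcal L}D$. Let $\mathcal L$ be the same linear map without hats, the correction being still confined to $|z|\le L/2$. For $|z|\le L/2$, (19) and (21) give
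$$\big|\hat{\mathcal L}\bar D-m_*-\bar A(0)P-\bar B(0)Q\big|\le O_{\mathbb P}(1)\Big\{h_z\big(|\hat P-P|+|\hat Q-Q|\big)+(k^{-1/4}h_z+r_z)\,q\Big\}.$$
For $L/2<|z|\le L-2\sqrt L$ the left-hand side is $O(h_zq)$, and for larger $|z|$ it is $O(q)$. By (15), (20) and $e^{-\rho(L-2\sqrt L)}=o(k^{-1/2})$, its integral against $e^{|z|/2}$ is $o_{\mathbb P}(k^{-1/2})$.

The two remaining first order terms only shift the level scales. Put $\alpha_n=\alpha+\bar A(0)$, $\beta_n=\beta+\bar B(0)$ and
$$m_n(z)=e^{(\alpha_n+\beta_n)/2}\,m(z+\alpha_n-\beta_n).$$
Then $m_n=m_*+\bar A(0)P+\bar B(0)Q+O(h_0^2q)$.

Now condition also on the second part of the sample. By (20),
$$\int_{|z|\le L/2}e^{|z|/2}\big(|\hat P-P|+|\hat Q-Q|\big)\,dz=o_{\mathbb P}(1),$$
and by A.3, $\sup_x\|\hat H_j[f_x]-H_j[f_x]\|=o_{\mathbb P}(1)$. So (17) shows that $\int e^{|z|/2}|(\hat{\mathcal L}-\mathcal L)D_1|=o_{\mathbb P}(k^{-1/2})$. By (18), $\int e^{|z|/2}|\hat{\mathcal L}D_2|=O_{\mathbb P}(k^{-7/12})$. Altogether,
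$$\int e^{|z|/2}\,\big|\tilde m-m_n-\mathcal LD_1\big|\,dz=o_{\mathbb P}(k^{-1/2}).\tag{22}$$

### A.5.

For $\zeta\in[-\infty,\infty]$ put
$$Z_n^\pm(\zeta)=\sqrt k\int_{-\infty}^\zeta e^{\pm z/2}\,\mathcal LD_1(z)\,dz=\sqrt k\iint H^\pm_\zeta D_1 .$$
The test function $H_\zeta^\pm$ equals $e^{\pm z/2}\chi(\sigma\vee\tau-L)1_{\{z\le\zeta,\,|z|\le L-2\sqrt L\}}$ minus
$$\int_{\{x\le\zeta,\ |x|\le L/2\}}e^{\pm x/2}\big\{P(x)H_1[f_{x_-}-f_0]+Q(x)H_2[f_{x_+}-f_0]\big\}\,dx .$$
The functions $H_j[f_x]$ are uniformly bounded and have supports of bounded area. Hence
$$\|H^\pm_\zeta-H^\pm_{\zeta'}\|^2\lesssim\Big|\int_\zeta^{\zeta'}e^{-\rho|z|}dz\Big| .$$
Also, $H_\zeta^\pm$ is a difference of two nonnegative functions that increase with $\zeta$, are $O(e^{|z|/2})$ and have bounded norm.

We apply Theorem 19.28 of van der Vaart (1998). It states that an empirical process indexed by suitably measurable classes that change with $n$ converges to a tight centred Gaussian process if four conditions hold. The classes must be asymptotically equicontinuous in $L^2$ over a totally bounded index space. Their envelopes must satisfy the Lindeberg condition. Their uniform entropy integrals over $(0,\delta_n)$ must vanish whenever $\delta_n\downarrow0$. The covariances must converge.

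Our classes consist of the functions $\sqrt{k/n}\,\xi_{H_\zeta^\pm}$, which are continuous in $\zeta$. We generate $\delta_1,\delta_2$ from two auxiliary uniform variables, so that the underlying law does not depend on $n$. Equicontinuity follows from (17) and the last display. Each function is a signed sum of six functions that are monotone in $\zeta$, and a linearly ordered family is a VC-subgraph class. This gives the entropy condition. By the proof of (17), the sum of the six terms at $\zeta=\infty$ is an envelope with bounded second moment and of size $O(\sqrt{n/k})=o(\sqrt n)$. This gives the Lindeberg condition.

It remains to consider the covariances. We have $\mathbb E\xi_{H_\zeta^\pm}=O(1)$ and $k/n\to0$, so asymptotically they are given by $k/n$ times the quadratic form (16).

Compare two systems of cut points that satisfy (12). The $\Gamma_{ij}$ are the same for both. By Condition 3 the ratios of the corresponding $\pi_i$, and of the corresponding $\pi_j'$, tend to one uniformly. By (14) the $\kappa_{ij}$ differ by $o(1)$ times their envelope. The bounds on the four sums then show that the covariances differ by $o(1)$. We may therefore compute them for the nonrandom system $x(\sigma)=\mathcal U_1(\sigma+\alpha)$, $y(\sigma)=\mathcal U_2(\sigma+\beta)$.

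These covariances are bounded and equicontinuous. So every subsequence has a further subsequence along which they converge. Along it, $(Z_n^+,Z_n^-)$ converges weakly to a continuous centred Gaussian process whose law does not depend on the cut points.

Under the assumptions of part 3 no subsequence is needed. The functions $H_\zeta^\pm(L+\cdot,L+\cdot)$ converge in norm. By (17) it therefore suffices to consider a test function for which $H(L+\cdot,L+\cdot)$ is fixed, continuous and compactly supported. The ratios $w_j(L+\cdot)/w_j(L)$ converge pointwise and are locally bounded away from zero and infinity. So their cell averages converge in measure on compact sets. After multiplication by $k/n$, the four sums in (16) become integrals that converge by dominated convergence. They carry the factors
$$\frac{k}{ne^{-L}w_1(L)w_2(L)},\qquad\frac{k}{ne^{-L}w_1(L)},\qquad\frac{k}{ne^{-L}w_2(L)},\qquad\frac{k}{ne^{-L}},$$
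and these converge by assumption.

### A.6.

We finish with the normalisation in (8). Let $M_\pm(\zeta)=\int_{-\infty}^\zeta e^{\pm z/2}m(z)\,dz$, so that $M_\pm(\infty)=1$. By (22), uniformly in $\zeta$,
$$\int_{-\infty}^\zeta e^{z/2}\tilde m(z)\,dz=e^{\beta_n}M_+(\zeta+\alpha_n-\beta_n)+k^{-1/2}Z_n^+(\zeta)+o_{\mathbb P}(k^{-1/2}).$$
The same holds with $e^{-z/2}$, $e^{\alpha_n}$, $M_-$ and $Z_n^-$. Taking $\zeta=\infty$ gives
$$\sqrt k(\hat\alpha-\alpha_n)=T_-+o_{\mathbb P}(1),\qquad \sqrt k(\hat\beta-\beta_n)=T_++o_{\mathbb P}(1),$$
where $T_-=e^{-\alpha}Z_n^-(\infty)$ and $T_+=e^{-\beta}Z_n^+(\infty)$.

Define $\hat M_\pm$ like $M_\pm$, with $e^{-(\hat\alpha+\hat\beta)/2}\tilde m(\cdot-\hat\alpha+\hat\beta)$ in place of $m$. The derivatives $M_\pm'$ are bounded and uniformly continuous, and the $Z_n^\pm$ are asymptotically equicontinuous. Hence, uniformly in $\zeta$ and up to $o_{\mathbb P}(1)$,
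$$\sqrt k(\hat M_+-M_+)(\zeta)=e^{-\beta}Z_n^+(\zeta-\alpha+\beta)-T_+M_+(\zeta)+(T_+-T_-)M_+'(\zeta),$$
$$\sqrt k(\hat M_--M_-)(\zeta)=e^{-\alpha}Z_n^-(\zeta-\alpha+\beta)-T_-M_-(\zeta)+(T_+-T_-)M_-'(\zeta).$$
With $\zeta=\log\tan\theta$ we have $\Phi(\theta)=M_-(\zeta\wedge0)+M_+(\zeta\vee0)-M_+(0)$, and likewise with hats. So $\sqrt k(\hat\Phi-\Phi)$ is a fixed continuous linear image of $(Z_n^+,Z_n^-)$, up to $o_{\mathbb P}(1)$. This proves parts 1 and 3 for $\hat\Phi$.

### B.

We now treat $\hat\gamma_1$; the argument for $\hat\gamma_2$ is the same. Write $\gamma=\gamma_1$. The estimator is invariant under changes of location and scale, so we may replace $\mathcal X$ by $(\mathcal X-\mathcal U_1(L))/a_{1n}$. Condition 4 and (12) give $x(L-l)=e_\gamma(\alpha-l)+O(h_0)$, and hence $\gamma^\circ=\gamma+O(h_0)$.

Near level $L$, a cell has range $O(h_0)$ and, with probability tending to one, contains $\gtrsim kh_0$ values. Given the counts, the sampling error of $\bar X(\sigma)$ is thus $O(\sqrt{h_0/k})$ in root mean square. By Condition 4, the mean of $\bar X(\sigma)$ is
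$$e_\gamma(\sigma-L+\alpha)+A(\sigma)e^{\gamma(\sigma-L+\alpha)}+o(k^{-1/2}).$$

Put $\tilde f_l=\chi_\gamma(\cdot-L+l)$ and $d_l^*=-l+\int\tilde f_lA$. Integrating the last display against $f_l$, and using $h_0^2=o(k^{-1/2})$, we get
$$\bar x_l=\int\chi(y)\,e_\gamma(y+\alpha+d_l^*)\,dy+o_{\mathbb P}(k^{-1/2}).$$
As a function of $d_l^*$, this integral has derivative proportional to $e^{\gamma d_l^*}$. Therefore (9) holds up to $o_{\mathbb P}(k^{-1/2})$ at the true $\gamma$, when the $d_l$ are replaced by the $d_l^*$.

On the other hand, (17), (18), (21) and $\gamma^\circ=\gamma+O(h_0)$ give
$$d_l=d_l^*+C_{1n}+\iint H_1[\tilde f_l]\,D_1+o_{\mathbb P}(k^{-1/2}).$$
The left-hand side of (9) does not change under a common shift of the $d_l$, so $C_{1n}$ drops out. For $d_0>d_1>d_2$ it is smooth and strictly increasing in $\gamma$. At $(d_0,d_1,d_2)=(0,-1,-2)$, the limit of the $d_l^*$, it equals $e^\gamma$.

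By the implicit function theorem, $\sqrt k(\hat\gamma_1-\gamma_1)$ is a fixed linear combination of the three variables $\sqrt k\iint H_1[\tilde f_l]D_1$, up to $o_{\mathbb P}(1)$. Adding these test functions, and their analogues for $\hat\gamma_2$, to the classes in A.5 completes the proof. □

## 4 An application

We apply the results to max-stable distributions, and compare them with an analysis that ignores the missing values.

Let $F$ be max-stable, with $\Lambda$ concentrated on $(0,\infty)^2$ and a profile $m$ that satisfies the assumptions on $m$ in Condition 2. Put $\ell(x,y)=x+y-\Lambda([0,x]\times[0,y])$, $x=-\log(1-u)$ and $y=-\log(1-v)$. Then
$$c(u,v)=e^{x+y-\ell(x,y)}\big\{\lambda(x,y)+\partial_x\ell(x,y)\,\partial_y\ell(x,y)\big\}.$$
For $u\le v\le\frac12$ the first factor is $1+O(u)$, and $0\le\partial_y\ell\le1$. Both $\partial_x\ell=\int_y^\infty\lambda(x,y')\,dy'$ and $\lambda(x,y)-\lambda(u,v)$ are $O((u/v)^\rho)$. Hence $|c-\lambda|\lesssim(u/v)^\rho\le u^\rho/v$, and Condition 2 holds. The error in Condition 4 is $O(e^{-L})$, so that condition follows from (10).

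This covers the logistic model,
$$m(z)=(r-1)\{2\cosh(rz/2)\}^{1/r-2},\qquad r>1,$$
with $\rho=1\wedge(r-1)$. It also covers the model of Hüsler and Reiss (1989),
$$m(z)=\frac1{\vartheta\sqrt{2\pi}}\exp\Big\{-\frac{\vartheta^2}8-\frac{z^2}{2\vartheta^2}\Big\},\qquad\vartheta>0,$$
with $\rho=1$.

Take the latter model, with $w_1(s)=w_2(s)=e^{-as}$. The recorded values of each series have a tail proportional to $(1-F_j)^{1+a}$, so their index is $\gamma_j/(1+a)$. For the complete pairs, $(U,V)$ has density proportional to $(uv)^ac(u,v)$. The formula for $c$ gives $c\lesssim(u\wedge v)^N/(u\vee v)^{N+1}$ for every $N$ when $u\wedge v\le\frac12$. By dominated convergence, the levels of the complete pairs have a limit density proportional to $e^{-(1+2a)(s+t)/2}m(s-t)$. After standardisation of the marginals this is again a Hüsler–Reiss model, with parameter $(1+2a)\vartheta$.

The rank-based estimator applied to the complete pairs converges to this wrong limit. The tail dependence coefficient $\Lambda([0,1]^2)$ is twice the standard normal tail probability at $\vartheta/2$. For $\vartheta=a=1$ it appears to be $0.13$, whereas its true value is $0.62$. The complete pairs still satisfy the extreme value condition, so checking that condition gives no warning. By Theorem 2, the estimators of Section 2 converge to the true $(\gamma_1,\gamma_2,\Phi)$ at any rate $n^{-r}$ with $r<1/(3+2a)$.

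Finally, the requirement that $\Phi$ has no mass at $0$ and $\pi/2$ cannot be dropped from Theorem 1. Start from a pair that satisfies Condition 1, with $\lambda>0$ on $(0,\infty)^2$ and $\mathcal Y>1$. Independently of everything else, with probability $1-p$, replace $\mathcal Y$ by a uniform variable on $(0,1)$. Always record $\mathcal X$. Record the second component with probability $1/(4p)$ if it exceeds one, and with probability $1/(4-4p)$ otherwise. For $\frac14\le p\le\frac34$ the law of the data does not depend on $p$. The tail dependence coefficient is $\Lambda([0,p]\times[0,1])$, which does.

## REFERENCES

BADDELEY, A.J., MØLLER, J. and WAAGEPETERSEN, R. (2000) Non- and semi-parametric estimation of interaction in inhomogeneous point patterns. *Statist. Neerlandica* **54** 329-350.

BLADT, M. (2026) Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

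CHERNOZHUKOV, V., CHETVERIKOV, D., DEMIRER, M., DUFLO, E., HANSEN, C., NEWEY, W. and ROBINS, J. (2018) Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21** C1-C68.

CLÉMENÇON, S., JALALZAI, H., LHAUT, S., SABOURIN, A. and SEGERS, J. (2023) Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli* **29** 2797-2827.

DREES, H. and HUANG, X. (1998) Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* **64** 25-47.

EINMAHL, J.H.J., FILS-VILLETARD, A. and GUILLOU, A. (2008) Statistics of extremes under random censoring. *Bernoulli* **14** 207-227.

EINMAHL, J.H.J., DE HAAN, L. and PITERBARG, V.I. (2001) Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.* **29** 1401-1423. First issued as Report 98-01 (1998).

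EINMAHL, J.H.J. and SEGERS, J. (2009) Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. *Ann. Statist.* **37** 2953-2989.

DE HAAN, L. and RESNICK, S. (1987) On regular variation of probability densities. *Stoch. Proc. Appl.* **25** 83-93.

D'HAULTFŒUILLE, X. (2010) A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154** 1-15.

HOROWITZ, J.L. (1996) Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* **64** 103-137.

HÜSLER, J. and REISS, R.-D. (1989) Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* **7** 283-286.

LHAUT, S. and SEGERS, J. (2023) An asymptotic expansion of the empirical angular measure for bivariate extremal dependence. arXiv:2305.16733.

LI, Y., MIAO, W., SHPITSER, I. and TCHETGEN TCHETGEN, E.J. (2023) A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* **79** 3203-3214.

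PICKANDS, J. (1975) Statistical inference using extreme order statistics. *Ann. Statist.* **3** 119-131.

SCHICK, A. (1986) On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139-1151.

VAN DER VAART, A.W. (1998) *Asymptotic Statistics.* Cambridge University Press.

XU, H., DAVIS, R.A. and SAMORODNITSKY, G. (2022) Handling missing extremes in tail estimation. *Extremes* **25** 199-227.

ZOU, J., DAVIS, R.A. and SAMORODNITSKY, G. (2020) Extreme value analysis without the largest values: what can be done? *Probab. Engrg. Inform. Sci.* **34** 200-220.
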